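# Reducing Persistent Byzantine Faults to Crashes in Federated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated inference, a server combines the predictions of $n$ private models, of which $f$ may be corrupted. The known certificates require honest models that are similar relative to the prediction margin. We show that this requirement can be dropped when the corrupted coalition is fixed or changes slowly.

Take any aggregator that can run with clients missing, and let $\mathcal E_{kf}$ be its largest risk when a fixed set of at most $kf$ clients has crashed. For i.i.d. queries and a bounded convex loss, we give an online wrapper whose long-run risk under $f$ Byzantine clients is at most $c_k\mathcal E_{kf}$. It uses no labels and no retraining. The factor $c_k$ is the worst-case multiplicative bias of the empirical Bayes risk of $k$ samples. It equals $k/(k-1)$ for the Brier loss. For classification it is $1+\Theta(k^{-1/2})$, with $c_2=2$. As $n/f\to\infty$, this factor is exactly optimal among servers that do not know the data distribution. For binary classification and even $k$, it is also optimal among servers that do. Both the server's memory and the coalition's persistence are necessary.

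The wrapper makes $n^{O(kf)}$ calls to the aggregator per query. For DeepSets of latent dimension $p$, and a coalition that is fixed over a batch, we give a polynomial-time method. Its loss is within $\tilde O(\sqrt{p/k})$ of the worst loss under $kf\le n/2$ crashes and a bounded reweighting of the other clients.

## 1 Introduction

One-shot federated learning and federated ensembles let organizations pool their predictions while keeping their models private (Guha et al., 2019; Allouah et al., 2024). Dhasade et al. (2026) formalized the robustness of such systems. In their model, an adversary replaces up to $f$ of the $n$ probability vectors, or probits, returned for each query. They bound the resulting excess error for trimmed averaging and for a DeepSet with trimmed pooling. Both bounds compare the dissimilarity of the honest responses with the margin of the prediction.

These bounds say little when clients have complementary expertise, which is a main reason to federate. On a single query, a few well-informed clients can look exactly like a few liars. A deployed server, however, answers many queries, and an adversary that has compromised some organizations cannot usually exchange them for others at every query. We ask what such a persistent adversary costs when nothing is assumed about the honest models. We answer in terms of a quantity that involves no attack: the risk of the aggregator when some clients are absent.

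### 1.1 Main Contributions

**A reduction from Byzantine faults to crashes.** For i.i.d. queries, we wrap an arbitrary aggregator so that its average risk over $T$ queries is at most
$$c_k\,\mathcal E_{kf}+\tilde O\Big(c_k\sqrt{(f+S)/T}\Big),$$
where $S$ bounds the number of replacements in the coalition (Theorem 1). The adversary sees the current query, its label and the server's state. The server sees only the responses. For classification with $S=o(T)$, this determines the optimal long-run risk of *every* data distribution within a factor of four (Corollary 1).

**The exact price of Byzantine clients.** We characterize all long-run guarantees of the form $c\,\mathcal E_{kf}+b$ that a server can offer for every $n$ without knowing the distribution (Theorem 2 and Corollary 2). For the Brier loss, the optimal factor is Bessel's correction $k/(k-1)$. Knowing the distribution can at best improve $c_k$ to $c_{k+1}$.

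**Necessity of memory and persistence.** On a simple instance, every aggregator that treats queries separately has error $1/2-o(1)$ against $\log_2n$ fixed clients. On the same instance, our wrapper has long-run error at most $1/n$ against $n/4$ clients (Proposition 1). An additive term of order $(f+S)/T$ is unavoidable up to logarithms, in the parameter range of Theorem 3. In particular, our guarantee cannot extend to coalitions that change freely at every query.

**A polynomial-time method for DeepSets.** Black-box reductions need on the order of $(n/kf)^f$ calls (Proposition 3). For DeepSets we avoid this cost by randomizing the pooling weights, with a covariance chosen by convex programming (Theorem 4). This result assumes one coalition per batch, and its benchmark allows bounded reweighting as well as crashes. It is informative when $f$ is smaller than $n/p$ by logarithmic factors. The Lipschitz constant of the network enters only through its logarithm.

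### 1.2 Related Work

**Robust Federated Inference.** The defenses of Dhasade et al. (2026) and CoPur (J. Liu et al., 2022) process one query at a time. So does randomized ablation (Levine & Feizi, 2020), which drops a uniformly random set of inputs. Our wrapper also drops clients, but learns which ones from unlabeled responses. Tracking clients over time is established in robust training (Karimireddy et al., 2021; Roux et al., 2025), including with changing identities (Dorfman et al., 2024).

**Redundancy and Fault Translation.** Translations between fault models are classical in distributed computing (Neiger & Toueg, 1990). Closest to our work, S. Liu et al. (2021) show that if deleting $2f$ agents moves a minimizer by at most $\epsilon$, then $f$ Byzantine agents can be tolerated with error $2\epsilon$. Resilience plays a similar role in robust statistics (Steinhardt et al., 2018). Our Lemma 1 and the offline case $k=2$ are analogues of these results. Anilkumar et al. (2025) characterize the functions of a known i.i.d. source that a decoder can recover with vanishing distortion, unless it identifies a culprit. We treat nonzero risk, unknown distributions, every $k$, and online decisions.

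**Origins of the Techniques.** For a fixed batch and the classification loss, an *additive* gap of $1/\sqrt k$ can be derived from the dimension-free Helly theorem of Adiprasito et al. (2020). Comparing a population with a sample of size $k$ also underlies approximation schemes for consensus strings (Li et al., 1999). Our online rule combines a minimax step in the style of Blackwell (1956), the multiplicative update of Cesa-Bianchi et al. (2007), and weight sharing (Herbster & Warmuth, 1998). The DeepSet method draws on optimal design (Kiefer & Wolfowitz, 1960), Gaussian smoothing (Cohen et al., 2019) and iterative filtering (Diakonikolas & Kane, 2023). Determinant potentials and the scale $n/p$ also appear in robust subspace recovery (Hardt & Moitra, 2013).

## 2 Problem of Federated Inference with Persistent Adversaries

Let $\Delta^K$ be the probability simplex on $K\ge2$ labels, with vertices $e_y$. Client $i\in[n]$ holds a model $h_i:\mathcal X\to\Delta^K$. We write $\mathbf h(x)=(h_1(x),\dots,h_n(x))$ and let $P$ be the law of $(\mathbf h(x),y)$ for a random labeled query. This law is arbitrary. Throughout, $f\ge1$ and $k\ge2$ are integers with $kf<n$, and $\mathcal B$ is the family of $f$-element subsets of $[n]$.

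A loss is a function $\ell:\Delta^K\times[K]\to[0,1]$ that is continuous and convex in its first argument. We use two examples:

- The *classification loss* $\ell(a,y)=1-[a]_y$ is the error probability of a label drawn from $a$.
- The *Brier loss* is $\ell(a,y)=\frac12\|a-e_y\|_2^2$.

**Repeated inference.** In each round $t=1,\dots,T$, a fresh pair $(x_t,y_t)$ is drawn independently of the past. The adversary knows this pair and the whole history. It chooses a coalition $B_t\in\mathcal B$ and responses $\mathbf z_t\in(\Delta^K)^n$ that equal $\mathbf h(x_t)$ outside $B_t$. Members of $B_t$ may also answer honestly. The server sees $\mathbf z_1,\dots,\mathbf z_t$ and outputs $a_t\in\Delta^K$. It never sees a label. Its risk is
$$\mathcal R_T=\frac1T\,\mathbb E\sum_{t=1}^T\ell(a_t,y_t).$$

The adversary has *churn* $S\in[0,fT]$ if, on every run,
$$\sum_{t<T}|B_{t+1}\setminus B_t|\le S .$$
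The usual Byzantine model has $S=0$. The model of Dhasade et al. has $S=fT$, with $a_t$ a function of $\mathbf z_t$ alone.

**Definition 1 (Crash risk).** A *masked aggregator* $\phi$ is a family of maps $\phi_C:(\Delta^K)^n\to\Delta^K$, indexed by $C\subsetneq[n]$, such that $\phi_C$ ignores the responses in $C$. Its crash risk is
$$\mathcal E_s=\max_{|C|\le s}\ \mathbb E\big[\ell(\phi_C(\mathbf h(x)),y)\big].$$
We write $\mathcal E_s^*$ for the crash risk when each $\phi_C$ is the Bayes predictor given the responses outside $C$.

Averaging and DeepSets (Zaheer et al., 2017) are masked by pooling over the remaining clients. The maximum in Definition 1 is outside the expectation, so the crashed set cannot depend on the query.

No defense can avoid a dependence on the crash risk, as the next lemma shows. Its proof is in Appendix A.

**Lemma 1.** *For the classification loss, every $P$, every $T$ and every server, even one that knows $P$, some adversary with $S=0$ forces $\mathcal R_T\ge\frac12\mathcal E^*_{2f}$.*

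## 3 A black box as oracular aggregator

We now fix an arbitrary masked aggregator $\phi$ as the reference. We first show that a server cannot compete with it while treating queries separately.

**Counter example.** Let $K=2$ and $1\le s\le f$. For each query, the label is uniform, and an independent uniformly random set of $s$ clients answers $e_y$. All other clients answer $(\frac12,\frac12)$. Let $\phi_C$ pick the class with the larger average probit outside $C$, and output $(\frac12,\frac12)$ on a tie.

**Proposition 1.** *In this instance, with the classification loss, $\mathcal E_{kf}\le\frac12(kf/n)^s$. For every rule of the form $a_t=\psi(\mathbf z_t)$, some fixed set of $s$ corrupted clients forces $\mathcal R_T\ge\frac12(1-s^2/n)$.*

The proof is in Appendix A. The bound covers trimmed means and all adversarially trained networks. The instance announced in the introduction has $k=2$, $f=n/4$ and $s=\log_2 n$.

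**The price of a Byzantine coalition.** For $\theta\in\Delta^K$, let $\hat\theta_k$ be the empirical distribution of $k$ independent labels drawn from $\theta$. Define
$$H(\theta)=\min_{a\in\Delta^K}\sum_y\theta_y\,\ell(a,y),\qquad H_k(\theta)=\mathbb E\,H(\hat\theta_k).$$
Thus $H$ is the Bayes risk, and $H_k$ is the expected training loss of the best fit to $k$ labels.

**Definition 2 (Admissible pair).** A pair $c,b\ge0$ is *$k$-admissible* if $H(\theta)\le c\,H_k(\theta)+b$ for all $\theta\in\Delta^K$. We write $c_k$ for the least $c$ such that $(c,0)$ is $k$-admissible, with $c_k=\infty$ if there is none.

**Lemma 2.** *Let $\beta_k=4^{-j}\binom{2j}{j}$ with $j=\lfloor k/2\rfloor$, so that $\beta_k\sim\sqrt{2/(\pi k)}$.*

1. *For every loss, $H_k(\theta)$ is nondecreasing in $k\geq 1$ and tends to $H(\theta)$.*
2. *For the Brier loss, $c_k=k/(k-1)$.*
3. *For the classification loss with $K=2$, $c_k=1/(1-\beta_k)$.*
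4. *For the classification loss with any $K$, $c_2=2$ and $1/(1-\beta_k)\le c_k\le1/(1-k^{-1/2})$.*

The proof is in Appendix B. To see why $H_k$ appears, consider $k$ competing explanations of the observed responses. Each names a coalition and a true label. Masking all $k$ coalitions gives one prediction that is uncorrupted under every explanation. That prediction can fit the $k$ labels no better than empirical risk minimization does. So if the explanations disagree often, the crash risk must be large.

Algorithm 1 keeps a distribution $\pi_t$ over suspected coalitions and uses this observation in every round.

> **Algorithm 1: Online wrapper**
>
> **Input:** $\phi$, a $k$-admissible pair $(c,b)$, the values $S$ and $T$, and a rate $\lambda\in(0,\frac12]$.
>
> Set $\bar c=\max\{1,c+b\}$ and $\gamma=S/(fnT)$. Let $\Pi$ be the Markov kernel on $\mathcal B$ with $\Pi(B,B')\propto\gamma^{|B'\setminus B|}$, where $0^0=1$. Let $\pi_1$ be uniform on $\mathcal B$.
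>
> For $t=1,\dots,T$:
>
> 1. For all $B\in\mathcal B$ and $y\in[K]$, with $D_2,\dots,D_k$ drawn independently from $\pi_t$, compute
> $$u_t(B,y)=b+c\;\mathbb E\,\ell\big(\phi_{B\cup D_2\cup\dots\cup D_k}(\mathbf z_t),y\big).$$
> 2. Output
> $$a_t\in\arg\min_{a\in\Delta^K}\ \sum_B\pi_t(B)\max_y\,[\ell(a,y)-u_t(B,y)].$$
> 3. Set $r_t(B)=\max_y[\ell(a_t,y)-u_t(B,y)]$ and update
> $$\pi_{t+1}(B')\propto\sum_B\pi_t(B)\big(1+\lambda r_t(B)/\bar c\big)\,\Pi(B,B').$$

Each round takes at most $\binom nf^k$ evaluations of $\phi$ and one convex program. For binary classification, step 2 has a closed form. Let $q(B)$ be the expected probability that $\phi_{B\cup D_2\cup\dots\cup D_k}(\mathbf z_t)$ gives to class 1, and let $\bar q$ be a median of $q(B)$ under $\pi_t$. Then $[a_t]_1$ is $\frac12+c(\bar q-\frac12)$, clipped to $[0,1]$.

**Theorem 1.** *Let $\Lambda=\ln\binom nf+S\ln(efnT/S)$, where the second term is $0$ if $S=0$. For every $P$, every $\phi$ and every adversary with churn $S$, Algorithm 1 satisfies*
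$$\mathcal R_T\le(1+7\lambda)\,(c\,\mathcal E_{kf}+b)+\frac{5\bar c\,\Lambda}{\lambda T}.$$
*In particular, the choice $\lambda=\min\{\frac12,\sqrt{\Lambda/T}\}$ gives $\mathcal R_T\le c\,\mathcal E_{kf}+b+12\,\bar c\sqrt{\Lambda/T}$.*

The proof is in Appendix C. It does not rely on identifying the corrupted clients, which can be impossible.

**Corollary 1.** *Consider the classification loss, fixed $n$, and $S=o(T)$.*

1. *For every $P$, the optimal long-run risk of a server that knows $P$ lies between $\frac12\mathcal E^*_{2f}$ and $2\mathcal E^*_{2f}$.*
2. *Suppose that $P$ is invariant under permutations of the clients. Let $\psi_{\rm o}$ be any aggregator for $n-kf$ clients, with fault-free risk $\mathcal R(\psi_{\rm o})$. Then a long-run risk of at most $\mathcal R(\psi_{\rm o})/(1-k^{-1/2})$ is achievable.*

Part 1 combines Lemma 1 with Theorem 1 for the Bayes predictors. For part 2, let $\phi_C$ apply $\psi_{\rm o}$ to the first $n-kf$ clients outside $C$, so that $\mathcal E_{kf}=\mathcal R(\psi_{\rm o})$.

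If the server may answer a whole batch at once, the queries need not be random and the error term disappears. The next statement is also proved in Appendix C.

**Proposition 2.** *Let $(c,b)$ be $k$-admissible. For any $\mathbf z_1,\dots,\mathbf z_T$ there are predictions $a_1,\dots,a_T$ such that, simultaneously for all $B\in\mathcal B$ and all label sequences,*
$$\frac1T\sum_t\ell(a_t,y_t)\le b+c\max_{C\supseteq B,\ |C|\le kf}\ \frac1T\sum_t\ell(\phi_C(\mathbf z_t),y_t).$$

When $B$ contains all clients corrupted during the batch, the right side involves only honest responses.

## 4 Lower bounds

This section examines the leading factor, the additive term and the computational cost of Algorithm 1. The instances are worst-case constructions in which probits encode discrete messages. All proofs are in Appendix D.

**The leading factor.**

**Theorem 2.** *Fix a loss and $\theta\in\Delta^K$, and suppose that $m=\lfloor n/f\rfloor>k$.*

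1. *There are a masked aggregator and distributions $P_1,\dots,P_m$, each with $\mathcal E_{kf}=H_k(\theta)$, with the following property. For every $T$ and every server, some $P_j$ and some adversary with $S=0$ force $\mathcal R_T\ge H_m(\theta)$.*
2. *There are a masked aggregator and a single distribution $P$, with $\mathcal E_{kf}=H_{k+1}(\theta)$, with the following property. For every $T$ and every server, even one that knows $P$, some adversary with $S=0$ forces $\mathcal R_T\ge H_m(\theta)$. This attack leaves the law of the responses unchanged.*

Since $H_m\to H$, Theorems 1 and 2 give an exact characterization.

**Corollary 2.** *Fix $f$, $k$, the loss, and $c,b\geq0$. Servers that do not know $P$ can guarantee*
$$\limsup_{T\to\infty}\mathcal R_T\le c\,\mathcal E_{kf}+b$$
*against fixed coalitions, for all $n$, $\phi$ and $P$, if and only if $(c,b)$ is $k$-admissible. For servers that know $P$, the pair must still be $(k+1)$-admissible.*

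For a given $n$ and finite $c_k$, the best factor without knowledge of $P$ lies between $c_k/c_m$ and $c_k$, because $H\le c_mH_m$. For binary classification and even $k$, Lemma 2 gives $c_{k+1}=c_k$. In that case, even unlimited clean labeled data at the server cannot improve the limiting factor.

**The additive term.**

**Theorem 3.** *Consider binary classification with $n\ge3kf$, and let $\epsilon\in(0,1)$. Put $q=\lceil2k^2/\epsilon\rceil$ and $M=\lfloor(n/kf)^{f/3}\rfloor$, and let $\tau\ge1$ be an integer with $q^\tau<M$. There are $P$ and $\phi$ with $\mathcal E_{kf}\le\epsilon$ such that, for all $T$ and $S$ and every server that knows $P$, some adversary with churn $S$ forces*
$$\mathcal R_T\ge\frac17\min\Big\{1,\ \frac{\tau\,(1+\lfloor S/f\rfloor)}{T}\Big\}.$$

For the largest allowed $\tau$, the second term in the minimum has order
$$\frac{(f+S)\ln(n/kf)}{T\ln(k/\epsilon)}.$$
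This matches the term $\Lambda/T$ of Theorem 1, for constant $\lambda$, up to logarithmic factors.

**The number of calls.**

**Proposition 3.** *Consider binary classification. Suppose that a server does not know $P$, and accesses $\phi$ only through at most $Q$ evaluations in total, on inputs of its choice and masks of size at most $kf$. Then there are $P$ and $\phi$ with $\mathcal E_{kf}=0$, and an adversary with $S=0$, such that $\mathcal R_T\ge\frac12\big(1-Q(kf/n)^f\big)$.*

A polynomial-time reduction must therefore use the structure of the aggregator.

## 5 DeepSet as oracular aggregator

Consider a DeepSet with encoder $\rho:\Delta^K\to\mathbb R^p$ and decoder $\mu:\mathbb R^p\to\Delta^K$. We assume that $\|\rho(z)\|_2\le1$ for all $z$, and that each map $v\mapsto\ell(\mu(v),y)$ is $L$-Lipschitz, with $L\ge1$. For a nonzero weight vector $w\ge0$, define
$$\phi^w(\mathbf z)=\mu\Big(\sum_iw_i\,\rho(z_i)\Big/\sum_iw_i\Big).$$
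Fix $\delta\in(0,\frac12]$. Let $\mathcal W$ be the set of vectors in $(\{0\}\cup[1-\delta,1+\delta])^n$ with at most $kf$ zeros. These vectors describe crashes together with a bounded change in the weights of the other clients.

**Randomized pooling.** The server perturbs the pooling weights so that removing any one coalition barely changes the *law* of the pooled vector, on average over the batch. The decoder then cannot be sensitive to that coalition. Clients whose influence cannot be hidden in this way are discarded first.

Given $\mathbf z_1,\dots,\mathbf z_T$, let $V_t$ be the $(p+1)\times n$ matrix whose $i$th column is $\frac1n(\rho(z_{t,i}),1)$. Put
$$\varepsilon=\frac1{nL},\qquad D=(p+1)\ln(1+2n^2L^2).$$
For an $n\times n$ matrix $W\succeq0$, define
$$\Sigma_t=\varepsilon^2I+V_tWV_t^\top,\qquad F(W)=\frac1T\sum_t\ln\det\frac{\Sigma_t}{\varepsilon^2},\qquad G=\nabla F(W)=\frac1T\sum_tV_t^\top\Sigma_t^{-1}V_t .$$

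For $A\subseteq[n]$, let $\mathcal S_A$ be the set of positive semidefinite matrices supported on $A\times A$ with diagonal entries at most $1$. A *certificate for $A$* is a pair $W\in\mathcal S_A$, $\nu\in\mathbb R^A_{\ge0}$ such that
$$G_{A,A}\preceq\operatorname{diag}(\nu)\qquad\text{and}\qquad\nu(A)\le\langle G,W\rangle+D/k,\tag{1}$$
where $\nu(R)=\sum_{i\in R}\nu_i$. Appendix E shows how to compute one by approximately maximizing the concave function $F$ over $\mathcal S_A$.

> **Algorithm 2: Randomized pooling for a batch**
>
> 1. Set $A=[n]$.
> 2. Compute a certificate $(W,\nu)$ for $A$. Let $R$ index the $f$ largest entries of $\nu$. If $\nu(R)>2D/k$, remove $R$ from $A$ and repeat this step.
> 3. Put $\alpha=\delta/(2\sqrt{\ln n})$. Independently draw $g\sim\mathcal N(0,W)$ and $\zeta_t\sim\mathcal N(0,I_{p+1})$. Set $w=\mathbf 1_A+\alpha g$ and $X_t=V_tw+\alpha\varepsilon\zeta_t$.
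> 4. Output $a_t=\bar\mu(X_t)$, where $\bar\mu(v,s)=\mu\big(v/\max\{s,\frac14\}\big)$.

**Theorem 4.** *Let $kf\le n/2$. Fix any batch of labeled queries, and any responses in which only the members of one coalition $B\in\mathcal B$ are corrupted. Then Algorithm 2 satisfies*
$$\mathbb E\,\frac1T\sum_t\ell(a_t,y_t)\le\max_{w\in\mathcal W}\frac1T\sum_t\ell\big(\phi^w(\mathbf h(x_t)),y_t\big)+\frac5\delta\sqrt{\frac{D\ln n}{k}},$$
*where the expectation is over the randomness of the algorithm. If the queries are i.i.d., the expectation of the maximum is at most*
$$\max_{w\in\mathcal W}\mathbb E\,\ell\big(\phi^w(\mathbf h(x)),y\big)+\sqrt{\frac{n\ln(LT+2)}{2T}}+\frac8T .$$
*Apart from evaluating $\rho$ and $\mu$, the algorithm runs in time polynomial in $n$, $p$, $T$ and $\log L$.*

The proof is in Appendix E. The coalition may be chosen after seeing the batch. The DeepSet bound of Dhasade et al. is useful when the margin exceeds a quantity that grows linearly with the Lipschitz constants. Theorem 4 has no margin or dissimilarity term, and its gap grows only as $\sqrt{\log L}$. In exchange, it depends on $p$ and compares with the reweighted crash risk rather than the fault-free risk, so neither bound implies the other.

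## 6 Conclusion

For i.i.d. queries and a slowly changing coalition, Byzantine robustness in federated inference reduces to tolerance of absent clients. The reduction needs no labels, no adversarial training and no similarity between honest models. For large federations and unknown distributions, its exact cost is the bias of empirical risk minimization on $k$ samples.

Two questions remain open. The first is the exact factor at a fixed ratio $n/f$. The second is whether DeepSets admit a polynomial-time reduction whose benchmark involves crashes alone.

## References

- K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.
- Y. Allouah, A. Dhasade, R. Guerraoui, N. Gupta, A.-M. Kermarrec, R. Pinot, R. Pires, R. Sharma. Revisiting ensembling in one-shot federated learning. *NeurIPS*, 2024.
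- H. K. P. Anilkumar, N. Sangwan, V. Narayanan, V. M. Prabhakaran. Byzantine distributed function computation. arXiv:2503.01522, 2025.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- A. Dhasade, S. Farhadkhani, R. Guerraoui, N. Gupta, M. Jacovella, A.-M. Kermarrec, R. Pinot. Robust federated inference. *ICLR*, 2026. arXiv:2510.00310.
- I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- R. Dorfman, N. Yehya, K. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
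- N. Guha, A. Talwalkar, V. Smith. One-shot federated learning. arXiv:1902.11175, 2019.
- M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- M. Li, B. Ma, L. Wang. Finding similar regions in many strings. *STOC*, 1999.
- J. Liu, C. Xie, S. Koyejo, B. Li. CoPur: Certifiably robust collaborative inference via feature purification. *NeurIPS*, 2022.
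- S. Liu, N. Gupta, N. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. *PODC*, 2021.
- E. Moore, C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 1956.
- G. Neiger, S. Toueg. Automatically increasing the fault-tolerance of distributed algorithms. *Journal of Algorithms*, 1990.
- C. Roux, M. Zimmer, S. Pokutta. On the Byzantine-resilience of distillation-based federated learning. *ICLR*, 2025.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep sets. *NeurIPS*, 2017.

## A Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The Bayes risk cannot decrease when more responses are masked. Hence some $C$ of size exactly $2f$ attains $\mathcal E^*_{2f}$. Split $C$ into two coalitions $B$ and $B'$.

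In each round, draw $(\mathbf h,y)$ and $(\mathbf h',y')$ from $P$ so that they share the responses outside $C$ and are conditionally independent given those responses. Let $\mathbf z$ equal $\mathbf h'$ on $B$ and $\mathbf h$ elsewhere. Coalition $B$ can produce $\mathbf z$ from $(\mathbf h,y)$, and coalition $B'$ can produce it from $(\mathbf h',y')$. The server has the same view under both attacks.

For every $a$ we have $\ell(a,y)+\ell(a,y')\ge\mathbf 1\{y\ne y'\}$. Let $\eta$ be the conditional law of the label given the responses outside $C$. The two risks sum to at least
$$\mathbb P(y\ne y')=\mathbb E\,[1-\|\eta\|_2^2]\ge\mathbb E\,[1-\max_y\eta_y]=\mathcal E^*_{2f}.$$
One of them is therefore at least $\frac12\mathcal E^*_{2f}$. ∎

**Proof of Proposition 1.** Let $I$ be the set of informed clients. The loss of $\phi_C$ is $\frac12$ if $I\subseteq C$ and $0$ otherwise. For $|C|\le kf$, we have $\mathbb P(I\subseteq C)\le(kf/n)^s$.

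For the attack, choose a uniformly random $s$-set $J$ once. In every round, its members report the vertex of the wrong label. In a given round, $I$ and $J$ are disjoint with probability at least $1-s^2/n$. On this event, exchanging $I$ with $J$ and flipping the label preserves both the joint law and the response vector. So any $\psi$ has conditional expected loss $\frac12$. Some fixed $J$ does at least as well as the average. ∎

## B Proof of Lemma 2

**Part 1.** The function $H$ is a minimum of linear functions with bounded coefficients, so it is concave and continuous. The empirical distribution of $k+1$ labels is the average of its $k+1$ leave-one-out versions. Concavity gives $H_{k+1}\ge H_k$, and the law of large numbers gives $H_k\to H$.

**Part 2.** Here $H(\theta)=\frac12(1-\|\theta\|_2^2)$. Since $\mathbb E\|\hat\theta_k\|_2^2=\|\theta\|_2^2+(1-\|\theta\|_2^2)/k$, we have $H_k=(1-1/k)H$.

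**Part 3.** Write $\theta=(q,1-q)$ with $q\le\frac12$, so that $H=q$. As a function of $q$, $H_k$ is the Bernstein polynomial of the concave function $\min\{q,1-q\}$. Its second derivative is a nonnegative combination of second differences of that function, so $H_k$ is concave. It vanishes at $q=0$.

At $q=\frac12$ it equals $\frac12\big(1-\mathbb E|\frac1k\sum_j\sigma_j|\big)$, where the $\sigma_j$ are independent uniform signs. By symmetry,
$$\mathbb E\Big|\frac1k\sum_j\sigma_j\Big|=\mathbb E\Big[\sigma_1\operatorname{sign}\Big(\sum_j\sigma_j\Big)\Big]=\beta_k,$$
where the last equality follows by conditioning on $\sigma_2+\dots+\sigma_k$. Concavity now gives $H_k\ge(1-\beta_k)q$, with equality at $q=\frac12$.

**Part 4.** The lower bound follows from part 3 by restricting $\theta$ to two labels. For $k=2$,
$$H_2(\theta)=\tfrac12(1-\|\theta\|_2^2)\ge\tfrac12(1-\max_y\theta_y)=\tfrac12H(\theta),$$
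so $c_2=2$.

For general $k$ we use a covariance bound in the style of Moore & Shannon (1956). Let $I_y$ indicate that $y$ is the most frequent label in the sample, with ties broken by a fixed order. Put $\omega_y=\mathbb EI_y$ and $d=1-\sum_y\omega_y\theta_y$. Then $d\ge H(\theta)$, and
$$H_k(\theta)=d-\sum_y\operatorname{Cov}(I_y,[\hat\theta_k]_y).$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$\operatorname{Cov}(I_y,[\hat\theta_k]_y)\le\sqrt{\frac{\omega_y(1-\omega_y)\theta_y(1-\theta_y)}k}\le\frac{\omega_y(1-\theta_y)+\theta_y(1-\omega_y)}{2\sqrt k}.$$
The right side sums over $y$ to $d/\sqrt k$. Hence $H_k(\theta)\ge(1-k^{-1/2})H(\theta)$. ∎

## C Proofs of Theorem 1 and Proposition 2

We use the minimax theorem in the following form (Sion, 1958). If a continuous function on a product of compact convex sets is convex in its first argument and concave in its second, then its min-max equals its max-min.

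### C.1 A single round

**Lemma 3.** *In every round of Algorithm 1, whatever the responses, $\sum_B\pi_t(B)\,r_t(B)\le0$.*

*Proof.* Let $Q$ range over the kernels from $\mathcal B$ to $[K]$. By the choice of $a_t$ and the minimax theorem,
$$\sum_B\pi_t(B)r_t(B)=\max_Q\min_a\sum_{B,y}\pi_t(B)\,Q(y\mid B)\,[\ell(a,y)-u_t(B,y)].$$
Fix $Q$. Draw $k$ independent pairs $(D_j,Y_j)$ with $D_j\sim\pi_t$ and $Y_j\sim Q(\cdot\mid D_j)$, and let $\theta$ be the law of $Y_1$. Put $v=\phi_{D_1\cup\dots\cup D_k}(\mathbf z_t)$. The inner minimum equals
$$H(\theta)-b-c\,\mathbb E\,\ell(v,Y_1).$$
Since $v$ is a symmetric function of the $k$ pairs,
$$\mathbb E\,\ell(v,Y_1)=\mathbb E\,\frac1k\sum_{j=1}^k\ell(v,Y_j)\ge\mathbb E\,H(\hat\theta_k)=H_k(\theta).\tag{2}$$
By admissibility, the inner minimum is at most $0$. ∎

### C.2 Comparison with the true coalitions

For a sequence $\mathbf A=(A_1,\dots,A_T)\in\mathcal B^T$, define the probability
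$$\mathsf p(\mathbf A)=\pi_1(A_1)\prod_{t<T}\Pi(A_t,A_{t+1}).$$
Each row of $\Pi$ has normalizing constant
$$\sum_j\binom fj\binom{n-f}j\gamma^j\le e^{fn\gamma}=e^{S/T}.$$
Since $\gamma\le1$, the realized sequence $\mathbf B=(B_1,\dots,B_T)$ satisfies
$$-\ln\mathsf p(\mathbf B)\le\ln\binom nf+S+S\ln(1/\gamma)=\Lambda.\tag{3}$$

Write $\ell_t=\ell(a_t,y_t)\in[0,1]$ and $u_t=u_t(B_t,y_t)\in[0,\bar c]$. All factors $1+\lambda r_t(B)/\bar c$ are at least $\frac12$. By Lemma 3, the normalizing constant in step 3 is at most $1$. Therefore, for $t<T$,
$$\pi_{t+1}(B_{t+1})\ge\pi_t(B_t)\big(1+\lambda r_t(B_t)/\bar c\big)\,\Pi(B_t,B_{t+1}).$$
Lemma 3 also gives $\pi_T(B_T)\big(1+\lambda r_T(B_T)/\bar c\big)\le1$. Chaining these inequalities, and using (3) and $r_t(B_t)\ge\ell_t-u_t$, we obtain
$$\sum_t\ln\big(1+\lambda(\ell_t-u_t)/\bar c\big)\le\Lambda .$$
Now $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, and $(\ell_t-u_t)^2\le\bar c\,(\ell_t+u_t)$. Hence, on every run,
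$$(1-\lambda)\sum_t\ell_t\le(1+\lambda)\sum_tu_t+\bar c\Lambda/\lambda.\tag{4}$$

### C.3 Proof of Theorem 1

It remains to bound $\mathbb E\sum_tu_t$. This needs care because $B_t$ may depend on the current query.

For each $B\in\mathcal B$, with $D_2,\dots,D_k$ drawn independently from $\pi_t$, define
$$\tilde u_t(B)=b+c\;\mathbb E_{D_2,\dots,D_k}\,\ell\big(\phi_{B\cup D_2\cup\dots\cup D_k}(\mathbf h(x_t)),y_t\big).$$
A mask containing $B_t$ hides every corrupted response, so $u_t=\tilde u_t(B_t)$.

Let $\mathcal F_{t-1}$ be the history before round $t$. It determines $\pi_t$ and is independent of $(x_t,y_t)$. Every mask above has size at most $kf$. So for each fixed $B$,
$$\mathbb E[\tilde u_t(B)\mid\mathcal F_{t-1}]\le\bar u:=c\,\mathcal E_{kf}+b .$$
Since $\tilde u_t(B)\in[0,\bar c]$, convexity of the exponential gives
$$\mathbb E\big[e^{\lambda\tilde u_t(B)/\bar c}\mid\mathcal F_{t-1}\big]\le\exp\big((e^\lambda-1)\bar u/\bar c\big).$$
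Apply this bound along each deterministic sequence $\mathbf A$, and average with weights $\mathsf p(\mathbf A)$:
$$\mathbb E\sum_{\mathbf A}\mathsf p(\mathbf A)\exp\Big(\frac\lambda{\bar c}\sum_t\tilde u_t(A_t)\Big)\le\exp\big((e^\lambda-1)T\bar u/\bar c\big).$$
Keep only the term $\mathbf A=\mathbf B$. Using (3), Jensen's inequality and $e^\lambda-1\le\lambda+\lambda^2$, we get
$$\mathbb E\sum_tu_t\le(1+\lambda)T\bar u+\bar c\Lambda/\lambda .$$
Substituting into (4), and using $\lambda\le\frac12$,
$$\mathcal R_T\le\frac{(1+\lambda)^2}{1-\lambda}\,\bar u+\frac{2+\lambda}{1-\lambda}\cdot\frac{\bar c\Lambda}{\lambda T}\le(1+7\lambda)\,\bar u+\frac{5\bar c\Lambda}{\lambda T}.$$
The second claim follows from $\bar u\le\bar c$ when $\Lambda/T\le\frac14$, and from $\mathcal R_T\le1$ otherwise. ∎

### C.4 Proof of Proposition 2

By the minimax theorem, it suffices to satisfy the inequality in expectation for each fixed distribution over pairs $(B,\mathbf y)$, where $\mathbf y$ is a label sequence. Let $\theta_t$ be the law of $y_t$. The left side can be made equal to $\frac1T\sum_tH(\theta_t)$ in expectation.

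Draw $k$ independent pairs. The union of their coalitions is a feasible mask in the maximum for the first pair. Applying the symmetry argument (2) for each $t$ shows that the expected maximum is at least $\frac1T\sum_tH_k(\theta_t)$. Admissibility finishes the proof. ∎

## D Proofs of the lower bounds

A finite set of messages can be embedded injectively in $\Delta^K$, so we describe responses as messages. A masked aggregator may take an arbitrary fixed value in any case that we leave unspecified.

### D.1 Proof of Theorem 2

Form disjoint groups $G_1,\dots,G_m$ of $f$ clients each. Any remaining clients send a constant. For a mask $C$ with $|C|\le kf$, let $J=\{i:G_i\subseteq C\}$. Then $|J|\le k<m$.

**Part 1.** For each query, draw independent cards $\xi_1,\dots,\xi_m\sim\theta$ and let $N$ be their histogram. Under $P_j$, the label is $\xi_j$. Each client in $G_i$ sends $(\xi_i,N)$ together with a flag, which is raised exactly when $i=j$.

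If $\phi_C$ sees a raised flag, it outputs a best action for the flagged card. Otherwise it subtracts the visible cards from $N$, which yields the histogram of $(\xi_i)_{i\in J}$. It then outputs a best action for that empirical distribution.

If $j\notin J$, its risk under $P_j$ is $H_1(\theta)$. If $j\in J$, its risk is $H_{|J|}(\theta)$, because the missing cards are exchangeable. By Lemma 2, $\mathcal E_{kf}=H_k(\theta)$.

Under $P_j$, the adversary corrupts $G_j$ and lowers its flags. The responses are now the same function of the cards for every $j$. Averaged over $j$, the expected loss in round $t$ is
$$\mathbb E\,\frac1m\sum_{j=1}^m\ell(a_t,\xi_j)\ge H_m(\theta),\tag{5}$$
where the cards are those of round $t$. Hence some $j$ has $\mathcal R_T\ge H_m(\theta)$.

**Part 2.** Now draw $m+1$ independent cards $\xi_0,\dots,\xi_m\sim\theta$, with histogram $N$. The label is $\xi_0$, and each client in $G_i$ sends $(\xi_i,N)$. The aggregator $\phi_C$ recovers the histogram of the cards indexed by $J\cup\{0\}$ and outputs a best action for it. Its risk is $H_{|J|+1}(\theta)$, so $\mathcal E_{kf}=H_{k+1}(\theta)$.

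In attack $j$, the group $G_j$ reports $\xi_0$ in place of $\xi_j$. Exchanging these two cards preserves $N$ and the law of the cards. So the attacked responses and the label have the same joint law as the honest responses and $\xi_j$. In particular, the law of the responses is unchanged. Averaging over $j$ gives (5) again. ∎

### D.2 Proof of Theorem 3

**Candidate coalitions.** Choose $B^1,\dots,B^M$ independently and uniformly from $\mathcal B$, and put $s=kf$. The probability that some $s$-set contains $B^v$ for $3k$ distinct indices $v$ is at most
$$\binom nsM^{3k}\Big(\frac sn\Big)^{3kf}\le\Big(\frac{en}s\Big)^s\Big(\frac ns\Big)^s\Big(\frac sn\Big)^{3s}=\Big(\frac{es}n\Big)^s<1 .$$
Fix a family for which this does not happen.

**The distribution.** We use a variant of replicated secret sharing (Ito et al., 1987), with labels in $\{0,1\}$. For each query, draw the following independently and uniformly:

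- a bit $r_v$ and a color $(j_v,\sigma_v)\in[q]\times\{0,1\}$ for each $v\in[M]$;
- bits $\omega_1,\dots,\omega_q$.

The label is $y=\bigoplus_j\omega_j$. Every client reports all the colors and all the bits
$$d_{j,\sigma}=\omega_j\oplus\bigoplus_{v:\,(j_v,\sigma_v)=(j,\sigma)}r_v .$$
The bit $r_v$ is reported by the members of $B^v$ and by nobody else.

**The crash risk.** A mask of size at most $kf$ hides fewer than $3k$ of the bits $r_v$. Each $\omega_j$ can be read from either $d_{j,0}$ or $d_{j,1}$. So the label can be recovered unless two hidden bits have colors $(j,0)$ and $(j,1)$ for some $j$. This has probability at most $\binom{3k}2/(2q)\le9k^2/(4q)$. Let $\phi_C$ output the recovered label, and $(\frac12,\frac12)$ in the exceptional case. Then $\mathcal E_{kf}\le9k^2/(8q)\le\epsilon$.

**One phase of the attack.** The adversary draws $v^*$ uniformly from $[M]$. For $\tau$ rounds, the members of $B^{v^*}$ flip the bit $r_{v^*}$. From the reported bits, the server computes the readings
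$$\omega'_{j,\sigma}=\omega_j\oplus\mathbf 1\{(j,\sigma)=(j_{v^*},\sigma_{v^*})\}.$$
Its view of a round is equivalent to four items: the colors, the index $j_{v^*}$ at which the two readings disagree, the reported bits $r_v$, and the readings $(\omega'_{j,0})_j$. The last two items are uniform and independent of $v^*$ and the colors. Moreover,
$$y=\bigoplus_j\omega'_{j,0}\oplus\mathbf 1\{\sigma_{v^*}=0\}.$$
Predicting $y$ is therefore equivalent to predicting the current value of $\sigma_{v^*}$.

After seeing round $t\le\tau$ of the phase, the server's posterior for $v^*$ is uniform on the set $U_t$ of indices $v$ with $j_v=j_{v^*}$ in all $t$ rounds. Since $q^t\le M-1$,
$$\mathbb P(|U_t|\ge2)=1-(1-q^{-t})^{M-1}\ge1-1/e .$$
Given $U_t$, the current bits $(\sigma_v)_{v\in U_t}$ are independent and uniform. The expected Bayes error is then $H_{|U_t|}(\frac12,\frac12)$, which is at least $\frac14$ when $|U_t|\ge2$. Each round of the phase thus has expected loss at least $\frac14(1-1/e)>\frac17$.

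**Repeating the attack.** Drawing a new $v^*$ costs churn at most $f$. The adversary can run $1+\lfloor S/f\rfloor$ independent phases, or continue until round $T$ if that comes first. ∎

### D.3 Proof of Proposition 3

Choose a label $y$, a coalition $B\in\mathcal B$ and a point $z^*\in\Delta^2$, independently and uniformly. Under $P$, the label is always $y$, the clients in $B$ send $z^*$, and all others send $o=(\frac12,\frac12)$. Let $\phi_C(\mathbf z)=e_y$ if $z_i=z^*$ for every $i\in B\setminus C$, and let $\phi_C(\mathbf z)=o$ otherwise. Then $\mathcal E_{kf}=0$. The adversary makes the clients in $B$ send $o$.

Consider the execution in which every evaluation returns $o$. It is independent of $(y,B,z^*)$. The real execution departs from it only if an evaluated input contains $z^*$ or an evaluated mask contains $B$. The first event has probability zero, and the second has probability at most $Q(kf/n)^f$.

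When neither occurs, $y$ remains uniform and independent of the outputs, so the expected loss is $\frac12$. Some fixed choice of $(y,B,z^*)$ does at least as well as the average. ∎

## E Proof of Theorem 4

### E.1 Comparing two Gaussians

**Lemma 4.** *Let $X$ and $X'$ be Gaussian vectors on a common probability space, and let $X$ have covariance $\Sigma\succ0$. The total variation distance between their laws satisfies*
$$\mathrm{TV}(X,X')^2\le\mathbb E\,\|\Sigma^{-1/2}(X-X')\|_2^2 .$$

*Proof.* After an affine change of coordinates, $X\sim\mathcal N(0,I)$ and $X'\sim\mathcal N(m,\operatorname{diag}(s_j^2))$ with $s_j\ge0$. By Cauchy–Schwarz,
$$\mathbb E(X_j-X_j')^2\ge m_j^2+(s_j-1)^2.$$
The squared Hellinger affinity of the two laws is
$$\prod_j\frac{2s_j}{1+s_j^2}\exp\Big(-\frac{m_j^2}{2(1+s_j^2)}\Big)\ge1-\sum_j\big[(s_j-1)^2+m_j^2\big].$$
Here we used that a product of numbers in $[0,1]$ is at least one minus the sum of their distances to $1$. Finally, $\mathrm{TV}^2$ is at most one minus the squared affinity. ∎

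### E.2 Certificates and termination

**Lemma 5.** *A certificate for $A$ can be computed in time polynomial in $n$, $p$, $T$ and $\log L$. Step 2 of Algorithm 2 makes at most $k-1$ removals.*

*Proof.* For $W\in\mathcal S_A$, define
$$\mathrm{gap}(W)=\max_{W'\in\mathcal S_A}\langle G,W'-W\rangle.$$
We have $\|V_t\|_{\rm op}\le1$ and $\Sigma_t\succeq\varepsilon^2I$. So the Hessian of $F$ has norm at most $\varepsilon^{-4}$ with respect to the Frobenius norm. The set $\mathcal S_A$ has diameter at most $2n$. Moving a fraction $s\in[0,1]$ of the way toward the maximizing $W'$ therefore increases $F$ by at least $s\cdot\mathrm{gap}(W)-2s^2n^2\varepsilon^{-4}$.

If $F(W)$ is within $\chi\le1$ of its maximum, taking $s=\sqrt\chi$ gives $\mathrm{gap}(W)\le3n^2\varepsilon^{-4}\sqrt\chi$. Hence an accuracy $\chi=1/\mathrm{poly}(n,L)$ ensures $\mathrm{gap}(W)\le D/(2k)$.

Semidefinite duality, which applies by strict feasibility, gives
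$$\max_{W'\in\mathcal S_A}\langle G,W'\rangle=\min\{\nu(A):\ \nu\ge0,\ \operatorname{diag}(\nu)\succeq G_{A,A}\}.$$
Solving this second program to accuracy $D/(2k)$ yields (1). The ellipsoid method solves both convex programs in time polynomial in their size and in the logarithm of the inverse accuracy (Grötschel et al., 1988).

For termination, let $\Phi(A)=\max_{\mathcal S_A}F$. The entries of any $W\in\mathcal S_A$ have absolute value at most $1$, and the columns of $V_t$ have norm at most $\sqrt2/n$. So $\operatorname{tr}(V_tWV_t^\top)\le2$, and $0\le\Phi(A)\le D$.

Suppose that $R$ is removed from $A$. For any $W'\in\mathcal S_{A\setminus R}$, concavity of $F$ and (1) give
$$F(W')\le F(W)+\langle G,W'\rangle-\langle G,W\rangle\le\Phi(A)+\nu(A\setminus R)-\nu(A)+\frac Dk<\Phi(A)-\frac Dk .$$
Each removal lowers $\Phi$ by more than $D/k$, so there are fewer than $k$ removals. ∎

### E.3 Proof of the theorem

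Let $A$, $W$ and $\nu$ be the final values in step 2. The stopping rule gives $\nu(A\cap B)\le2D/k$.

**(i) Removing the coalition.** Let $w'$ be $w$ with its entries in $B$ set to zero, and put $X_t'=V_tw'+\alpha\varepsilon\zeta_t$. Both $X_t$ and $X_t'$ are Gaussian, and $X_t$ has covariance $\alpha^2\Sigma_t$. The vector $w-w'$ is supported on $A\cap B$, and $\mathbb Ew_i^2\le1+\alpha^2\le2$. By Lemma 4 and (1),
$$\frac1T\sum_t\mathrm{TV}(X_t,X_t')^2\le\frac{\mathbb E\,(w-w')^\top G\,(w-w')}{\alpha^2}\le\frac{2\,\nu(A\cap B)}{\alpha^2}\le\frac{4D}{\alpha^2k}.$$
Losses lie in $[0,1]$. By Jensen's inequality, replacing each $X_t$ by $X_t'$ therefore changes the expected average loss by at most $\frac4\delta\sqrt{D\ln n/k}$.

**(ii) Bounding the weights.** Each $g_i$ has variance at most $1$. So $\|\alpha g\|_\infty\le\delta$ except with probability $2n\,e^{-2\ln n}=2/n$. When this bound holds, $w'\in\mathcal W$, because Lemma 5 leaves it with at most $(k-1)f+f$ zeros.

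**(iii) Removing the additional noise.** Suppose that $w'\in\mathcal W$, and write $V_tw'=(sv,s)$. Then
$$s=\frac1n\sum_iw_i'\ge\frac{(1-\delta)(n-kf)}n\ge\frac14,\qquad\|v\|_2\le1 .$$
Since $w'$ vanishes on $B$, we have $\mu(v)=\phi^{w'}(\mathbf h(x_t))$.

For a perturbation $\xi=(\xi_1,\xi_2)\in\mathbb R^p\times\mathbb R$, put $s'=\max\{s+\xi_2,\frac14\}$. Then $|s'-s|\le|\xi_2|$, and
$$\Big\|\frac{sv+\xi_1}{s'}-v\Big\|_2\le4\big(\|\xi_1\|_2+|\xi_2|\big)\le6\|\xi\|_2 .$$
The noise $\alpha\varepsilon\zeta_t$ thus adds at most $6L\alpha\varepsilon\sqrt{p+1}\le6\sqrt{p+1}/n$ to the expected loss.

**Combining.** The expected average loss exceeds the maximum over $\mathcal W$ by at most
$$\frac4\delta\sqrt{\frac{D\ln n}k}+\frac{8\sqrt{p+1}}n\le\frac5\delta\sqrt{\frac{D\ln n}k}.$$
The last step uses $n\ge2k\ge4$, $\delta\le\frac12$ and $D\ln n\ge4(p+1)$.

**Independent queries.** Round the nonzero weights to a grid in $[1-\delta,1+\delta]$, with error at most $1/(LT)$ per entry. This gives a subset of $\mathcal W$ with at most $(LT+2)^n$ elements. The weights sum to at least $n/4$, and the encoded responses lie in the unit ball. So rounding moves each pooled vector by at most $8/(LT)$, and each loss by at most $8/T$.

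By Hoeffding's maximal inequality, the expected largest excess of an empirical loss over its mean, among the grid points, is at most $\sqrt{n\ln(LT+2)/(2T)}$. This proves the second bound. The running time follows from Lemma 5. ∎
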